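# Identifying the Direction of ARMA Time Series Against Nonlinear Backward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Peters, Janzing, Gretton and Schölkopf showed that a non-Gaussian causal ARMA process with an autoregressive part has no causal ARMA representation in reversed time. We prove that it has no backward additive noise model of any kind, even if the regression function is an arbitrary measurable function of the entire future. It suffices that the noise has a moment of some positive order and a density near two points, at which the log-density is twice differentiable with different slopes. Elsewhere the noise law is unrestricted and may have atoms. For pure autoregressions it suffices that the noise law is not singular, and this condition cannot be dropped. The main step removes the moving average factors one at a time, by measuring how observations in the distant future perturb the conditional law of the present.

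## 1. Introduction

Additive noise models infer causal directions from an asymmetry of regression. The effect is modelled as a function of the cause plus independent noise, and usually no such model exists the other way round (Shimizu et al., 2006; Hoyer et al., 2009). Time series are a natural test of this principle, because their true direction is known. Peters et al. (2009) proved that a causal autoregressive moving average (ARMA) process with a non-vanishing AR part follows a causal ARMA model in reversed time only if it is Gaussian.

That theorem excludes linear backward models, whereas the principle allows any regression function. The difference matters, since the best backward predictor of a non-Gaussian ARMA process is typically nonlinear (Rosenblatt, 2000). Dependent residuals in a linear backward fit might therefore show only that the wrong function was fitted. Peters et al. name nonlinear models as a topic for future work. We prove that, under weak conditions on the noise, *no* measurable function of the future leaves an independent residual unless the process is Gaussian.

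Related results for time series concern either linear representations or reversibility in distribution. The latter was studied by Weiss (1975), Hallin et al. (1988), Breidt & Davis (1992) and, for vector processes, Chan et al. (2006). Bauer et al. (2016) extend the theorem of Peters et al. to vector ARMA processes, again with linear backward models. Rosenblatt (2000) and Chen et al. (2017) give conditions under which linear prediction errors fail to be martingale differences, which leaves open whether the nonlinear prediction errors are independent. For stable autoregressions, Gouriéroux & Zakoïan (2017) and Fries & Zakoïan (2019) compute conditional moments in the opposite time direction and find heteroscedasticity.

The closest result on nonlinear backward models that we know concerns two variables. Zhang & Hyvärinen (2009, Lemma 7) assume three times differentiable densities and functions and a positive noise density. They show that a linear model can then be reversed in exactly two cases, the Gaussian and the log-gamma. We have to exclude the second case and work without these smoothness assumptions. Above all, a process with a moving average part is in general not Markov of any order. The backward regression then involves infinitely many variables, and conditioning does not reduce the problem to two.

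Section 2 defines the models. Section 3 states and proves the main theorem, using lemmas from the appendix. Section 4 gives examples, and Section 5 says what remains open.

## 2. Method

### 2.1. Model

Let $\phi(z)=1-\phi_1z-\dots-\phi_pz^p$ and $\theta(z)=1+\theta_1z+\dots+\theta_qz^q$ be real polynomials of exact degrees $p$ and $q$ without common zeros. Assume $\phi(z)\ne0$ for $|z|\le1$. Let $(\epsilon_t)_{t\in\mathbb Z}$ be iid with law $\nu$ and $\mathbf E\log^+|\epsilon_0|<\infty$. With $B$ the backward shift, the *causal ARMA process* is the almost surely convergent series

$$X_t=\frac{\theta(B)}{\phi(B)}\,\epsilon_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}.$$

Write $\mathcal F_t=\sigma(X_s:s\ge t)$, completed by null sets. We call $X$ *nonlinearly reversible* if there is a measurable function $g$ such that

$$X_0=g(X_1,X_2,\dots)+N,\qquad N\text{ independent of }\mathcal F_1. \tag{1}$$

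By stationarity the same equation then holds at every time, with iid backward noise. Nothing else is assumed about $g$ or $N$.

A point $x$ is a *smooth point of $\nu$ with slope $\alpha$* if $\nu$ has a density $f$ near $x$, with $f(x)>0$ and

$$f(x+u)=f(x)(1+\alpha u)+O(u^2)\qquad(u\to0).$$

We say that $\nu$ satisfies **condition (R)** if at least one of the following holds:

- $\nu$ has a smooth point with slope zero;
- $\nu$ has two smooth points with different slopes;
- $\nu$ has a density in $H^1(\mathbb R)$, that is, $f,f'\in L^2$.

The third alternative includes every law with finite Fisher information. Each alternative implies that $\nu$ is not singular with respect to Lebesgue measure.

Factor $\theta(z)=\prod_a(1-az)^{d_a}$ over its distinct *inverse zeros* $a$. For each of them define the possibly complex process

$$V^a_t=\frac{\theta(B)}{(1-aB)\phi(B)}\,\epsilon_t,\qquad\text{so that}\qquad X_t=V^a_t-aV^a_{t-1}.$$

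**Lemma 1** *Let $a$ be an inverse zero of $\theta$.*

*(i) Suppose that $X$ is nonlinearly reversible and $V_0^a$ is $\mathcal F_1$-measurable. Delete from $\theta$ one factor $1-az$, together with its conjugate if $a$ is not real. The resulting ARMA process $X'$ is nonlinearly reversible.*

*(ii) If $|a|\ge1$, then $V^a_0$ is $\mathcal F_1$-measurable.*

**Proof.** Write $V=V^a$.

(i) The recursion $V_t=aV_{t-1}+X_t$ gives $\mathcal F_1=\sigma(V_t:t\ge0)$. If $a$ is real, then $X'=V$, and $X'_{-1}=(V_0-X_0)/a$ is the sum of an $\mathcal F_1$-measurable variable and $-N/a$.

If $a$ is not real, then $V_t=X'_t-\bar aX'_{t-1}$ with $X'$ real, so $\mathcal F_1=\sigma(X'_t:t\ge-1)$. Since $X_0=X'_0-2\operatorname{Re}(a)X'_{-1}+|a|^2X'_{-2}$, the variable $X'_{-2}$ is the sum of an $\mathcal F_1$-measurable variable and $N/|a|^2$.

(ii) The variables $D_k=-\sum_{t=1}^ka^{-t}X_t=V_0-a^{-k}V_k$ are $\mathcal F_1$-measurable. For $|a|>1$ they converge to $V_0$ in probability.

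For $|a|=1$ and $\xi\in\mathbb C$, put $e_\xi(z)=\exp(i\operatorname{Re}\bar\xi z)$ and $\zeta_k=e_\xi(-a^{-k}V_k)$. Truncating the series for $V_k$ shows that $\operatorname{cov}(\zeta_k,\zeta_l)\to0$ uniformly as $|k-l|\to\infty$. Hence $n^{-1}\sum_{k\le n}(\zeta_k-\mathbf E\zeta_k)\to0$ in $L^2$. For small $|\xi|$ we have $\operatorname{Re}\mathbf E\zeta_k\ge1/2$ for all $k$, and so

$$\frac{\sum_{k\le n}e_\xi(D_k)}{\sum_{k\le n}\mathbf E\zeta_k}\longrightarrow e_\xi(V_0)\quad\text{in }L^2.$$

The values $e_\xi(V_0)$ for small $\xi$ determine $V_0$. □

### 2.2. Decision Rule

At the population level, accept an ordering of the observations if some measurable function of the preceding values leaves a residual independent of those values. If $\theta$ has no zeros in the closed unit disc, the true ordering is accepted, with residual $\epsilon_t$. The reversed ordering is accepted exactly when (1) holds. The next section shows that this does not happen for non-Gaussian noise under the stated conditions, however rich the class of regression functions.

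## 3. Time Identifiability

**Theorem 1** *Let $X$ be a causal ARMA process with $p\ge1$. Assume one of the following:*

*(a) $\nu$ satisfies (R), and $\mathbf E|\epsilon_0|^\delta<\infty$ for some $\delta>0$;*

*(b) $\nu$ is not singular, and $\theta$ has no zeros outside the closed unit disc (for instance, $q=0$).*

*Then $X$ is nonlinearly reversible if and only if $\nu$ is Gaussian.*

**Proof.** We use Lemma 3, which settles the case $q=0$, and Lemma 4, which describes the effect of distant observations. Both are proved in the appendix.

$\Leftarrow$: For a Gaussian process, $X_0-\mathbf E[X_0\mid\mathcal F_1]$ is independent of $\mathcal F_1$.

$\Rightarrow$: Suppose that (1) holds and $\nu$ is not Gaussian. Among all such counterexamples take one with minimal $q$. By Lemma 3, $q\ge1$. Deleting factors of $\theta$ preserves the hypotheses, so by Lemma 1(i) no $V_0^a$ is $\mathcal F_1$-measurable. By Lemma 1(ii), all inverse zeros satisfy $|a|<1$, and we are in case (a). We obtain a contradiction by showing that some $V^a_0$ is $\mathcal F_1$-measurable.

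*Step 1: The future as noisy observations of a state.* Write $\phi(z)/\theta(z)=\sum_j\omega_jz^j$, so that $\epsilon_j=\sum_{i\ge0}\omega_iX_{j-i}$. For $j\ge1$ put

$$Y_j=\sum_{i=0}^{j-1}\omega_iX_{j-i}=\epsilon_j+Z_j,\qquad Z_j=-\sum_{k\ge0}\omega_{j+k}X_{-k}.$$

Then $\mathcal F_1=\sigma(Y_j:j\ge1)$, and each $Z_j$ is a function of $(\epsilon_t)_{t\le0}$.

By partial fractions, $\omega_j=\sum_aP_a(j)a^j$ for $j>p$. The polynomial $P_a$ has exact degree $d_a-1$, because $\phi$ and $\theta$ are coprime. Thus $(Z_j)_{j>p}$ solves the recurrence $\theta(B)Z_j=0$. With $S=(Z_{p+1},\dots,Z_{p+q})$ we get

$$Z_j=c_j\cdot S,\qquad c_j=\sum_a\sum_{l<d_a}j^la^jv_{a,l}\qquad(j>p), \tag{2}$$

for deterministic vectors $c_j\in\mathbb R^q$ and $v_{a,l}\in\mathbb C^q$. Comparing the coefficients of $j^{d_a-1}a^j$ gives

$$v_{a,d_a-1}\cdot S=C_a\sum_{k\ge0}a^kX_{-k}=C_aV_0^a,\qquad C_a\ne0. \tag{3}$$

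*Step 2: Gaining moments.* Since $\theta_q\ne0$, any $q$ consecutive $Z_j$ with $j>p$ determine $S$ linearly. Applying the same linear map to the corresponding $Y_j$ estimates $S$, with an error linear in that block of noise variables.

Take $2k+1$ disjoint blocks and let $\hat S$ be the coordinatewise median of the estimates. Their errors are independent and have finite $\delta$-th moments. Hence $\mathbf P(|S-\hat S|>x)=O(x^{-\delta(k+1)})$, and $\mathbf E|S-\hat S|^3<\infty$ for large $k$. Choose $j_0>p$ such that $\hat S$ is measurable with respect to $\mathcal G=\sigma(Y_1,\dots,Y_{j_0})$. Then $\mathcal F_1$ is generated by $\mathcal G$ and the variables

$$Y_j-c_j\cdot\hat S=\epsilon_j+c_j\cdot(S-\hat S),\qquad j>j_0.$$

*Step 3: One more observation does not improve the prediction.* Let $\rho$ be the largest modulus of an inverse zero, and let $d$ be the largest multiplicity at that modulus. Put $D=\{a:|a|=\rho,\ d_a=d\}$. By simultaneous Dirichlet approximation there is a sequence $j\to\infty$ along which $(a/\rho)^j\to1$ for all $a\in D$. Along it, (2) gives

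$$\frac{c_{j+l}}{j^{d-1}\rho^j}\longrightarrow c^{(l)}:=\sum_{a\in D}a^lv_{a,d-1}\qquad(l=0,1,\dots).$$

By (1), the modulus of $\mathbf E[e^{i\xi X_0}\mid\mathcal F_1]$ is the constant $|\mathbf Ee^{i\xi N}|$. Lemma 4, applied to $H=e^{i\xi X_0}$ and $S-\hat S$, yields

$$\operatorname{cov}\big(e^{i\xi X_0},\,c^{(l)}\cdot(S-\hat S)\mid\mathcal F_1\big)=0\qquad(\xi\in\mathbb R,\ l\ge0).$$

Fix $a\in D$. By the Vandermonde determinant, $v_{a,d-1}$ is a linear combination of the $c^{(l)}$. The same identity therefore holds for the integrable variable

$$T=C_a^{-1}\,v_{a,d-1}\cdot(S-\hat S).$$

By (3), $T-V^a_0$ is $\mathcal F_1$-measurable. Uniqueness of Fourier transforms turns the vanishing covariances into

$$\mathbf E[T\mid\mathcal F_0]=\mathbf E[T\mid\mathcal F_1]. \tag{4}$$

*Step 4: Stationarity.* Let $T_n$ be $T$ shifted $n$ steps into the past. By (4), $\mathbf E[T_n\mid\mathcal F_{-n}]=\mathbf E[T_n\mid\mathcal F_{1-n}]$. The integrable variable $T-a^nT_n$ is $\mathcal F_{1-n}$-measurable, because $V_0^a-a^nV^a_{-n}=\sum_{k=0}^{n-1}a^kX_{-k}$. Consequently

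$$\mathbf E[T\mid\mathcal F_{-n}]=\mathbf E[T\mid\mathcal F_{1-n}]\qquad\text{for all }n\ge0.$$

Since $T$ is a function of the whole process $X$, martingale convergence gives $T=\mathbf E[T\mid\mathcal F_1]$. So $V_0^a$ is $\mathcal F_1$-measurable, a contradiction. □

For noise satisfying its hypotheses, Theorem 1 contains the theorem of Peters et al. (2009). Suppose that $X$ follows a finite-variance causal ARMA model in reversed time, with MA polynomial $\tilde\theta$. If $\tilde\theta$ has no zeros in the open unit disc, the backward noise at time $t$ is $\mathcal F_t$-measurable (Brockwell & Davis, 1991, Section 4.4), so (1) holds. If it has zeros $\zeta_1,\dots,\zeta_k$ there, then $\prod_i(1-\zeta_iB)^{-1}X$ follows, up to scale and shift, the backward model with these zeros deleted. This process is again causal ARMA with $p\ge1$ and noise law $\nu$, and Theorem 1 applies to it.

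## 4. Examples

**Noise laws that are covered.** Case (a) includes the uniform, Laplace, Student, Cauchy and all other nondegenerate stable laws. It includes gamma laws of shape different from one, and the laws of $\operatorname{sgn}(Z)|Z|^r$ for Gaussian $Z$ and $r>0$. It therefore covers every noise law simulated by Peters et al. (2009). Adding finitely many atoms to these laws preserves (R).

**Singular noise.** Let $X_t=X_{t-1}/3+\epsilon_t$ with $\epsilon_t$ uniform on $\{0,1\}$. Then $X_0/3\in[0,1/2]$, so $X_0=3(X_1-\lfloor X_1\rfloor)$ and (1) holds with $N=0$. Examples of this kind are classical (Rosenblatt, 2000). The linear theorem needs no regularity of $\nu$, but the nonlinear statement is false without some condition.

**Exponential noise.** The removal of MA factors can fail when (R) fails. Let $X_t=\epsilon_t-a\epsilon_{t-1}$ with $0<a<1$ and standard exponential noise, all of whose smooth points have slope $-1$. Here $Y_j=\epsilon_j-a^j\epsilon_0$. Given $Y_1,\dots,Y_n$, the density of $\epsilon_0$ is proportional to

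$$e^{-(1+a+\dots+a^n)z}\,\mathbf 1\{z\ge M_n\},\qquad M_n=\max(0,-Y_1/a,\dots,-Y_n/a^n).$$

With $M=\lim M_n$, the variable $\epsilon_0-M$ is exponential with rate $1/(1-a)$ and independent of $\mathcal F_1$. Thus $X_0=M+(\epsilon_0-M-a\epsilon_{-1})$ is a nonlinear backward model, although $V_0^a=\epsilon_0$ is not $\mathcal F_1$-measurable. This process has $p=0$, so it does not show that (R) is necessary in Theorem 1.

## 5. Discussion and Future Work

The dependence of the backward residuals of a non-Gaussian ARMA process is not an artefact of linear fitting. Under the hypotheses of Theorem 1 it persists for every regression function, of finite or infinite order.

For autoregressions the theorem covers all non-singular noise laws. When $\theta$ has a zero outside the closed unit disc, we also use (R) and a fractional moment. We do not know whether these can be dropped for $p\ge1$, and exponential noise is the simplest undecided case. Backward models with a scale depending on the future, as in GARCH, also remain open. Finally, our result concerns identifiability only and gives no finite-sample guarantee.

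## A. Characterizing the Normal Distribution in Autoregressions

A *log-gamma density of shape $\beta>0$* is one proportional to $\exp(\beta\lambda v-be^{\lambda v})$, with $b>0$ and $\lambda\ne0$. The Gaussian and log-gamma laws are familiar as the location families that are also one-parameter exponential families (Ferguson, 1962).

The next lemma is a version of Lemma 7 of Zhang & Hyvärinen (2009), and its final differentiation follows them and Hoyer et al. (2009). Here the smoothness and positivity of the noise density are derived rather than assumed.

We will use the following fact. If translates $n(\cdot-h_k)$ of a probability law converge weakly to a probability law, then $(h_k)$ is bounded by tightness and has a single limit point. So $h_k$ converges and the limit law is a translate of $n$.

**Lemma 2** *Let $u,f,n$ be probability densities, where $u$ is smooth with bounded derivatives of all orders. Put $m=u*f$. Suppose that for every $y$ with $m(y)>0$ there is $h(y)$ such that*

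$$u(y-v)f(v)=m(y)\,n(v-h(y))\quad\text{for almost every }v. \tag{5}$$

*Then either $f$ is Gaussian, or $f$ and $n$ are log-gamma with different shapes.*

**Proof.** The function $m$ is smooth, and the density $u(y-\cdot)f/m(y)$ is $L^1$-continuous on $\{m>0\}$. So $h$ is continuous there. Taking the Fourier transform of (5) at a frequency $\xi\neq0$ with $\hat n(\xi)\ne0$ shows that $h$ is smooth. Differentiating (5) in $y$ gives, as distributions in $v$,

$$h'(y)\,\partial_v\big[u(y-v)f(v)\big]=\Big[\frac{m'(y)}{m(y)}u(y-v)-u'(y-v)\Big]f(v). \tag{6}$$

Fix a component $I$ of $\{m>0\}$. We first record an observation.

$(*)$ *No continuous density $w$ satisfies $w(y+x)=c(x)m(y)$ for all $y\in I$, with $c(x)>0$, for a set of $x$ of positive measure.*

Indeed, each such $I+x$ is a component of $\{w>0\}$. For two nearby values $x_1\ne x_2$ these components overlap and hence coincide, so $I=\mathbb R$. Integration then gives $c(x_1)=c(x_2)=1$. So $w$ is periodic, which is impossible.

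If $h'\equiv0$ on $I$, then (5) contradicts $(*)$ with $w=u$. Here continuity in $y$ allows one exceptional null set of $v$ for all $y\in I$. Thus $h'(y)\ne0$ for some $y$, and (6) shows that $n$ has a continuous version.

Every $v$ has some $y$ with $u(y-v)>0$. Near $v$, the density $f$ is then given by (5) if $m(y)>0$, and vanishes almost everywhere if $m(y)=0$. So $f$ also has a continuous version. If $h'\equiv1$ on $I$, substituting $v=y+x$ in (5) contradicts $(*)$ with $w=f$. Hence $h'\notin\{0,1\}$ on some open interval $J\subset I$.

Choose $y_0\in J$ and a component $A$ of $\{u>0\}$ such that $f$ is not identically zero on $y_0-A$. For $y\in J$, equation (6) on $y-A$ reads

$$f'(v)=\Big[k(y)(\log u)'(y-v)+\frac{m'(y)}{m(y)h'(y)}\Big]f(v),\qquad k=1-\frac1{h'}\ne0.$$

This is a linear differential equation with a smooth coefficient. After shrinking $J$ around $y_0$, it follows that $f$ is smooth and positive on $y-A$ for all $y\in J$. Therefore

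$$(\log f)''(y-x)=-k(y)(\log u)''(x)\qquad(x\in A,\ y\in J).$$

Applying $\partial_x+\partial_y$ gives $(\log u)''(x)=ce^{-\lambda x}$ on $A$, where $\lambda=k'(y_0)/k(y_0)$. So $\log u$ would have a finite limit at any finite endpoint of $A$, where $u$ must vanish. Thus $A=\mathbb R$, and $(\log f)''(v)=c'e^{\lambda v}$ on $\mathbb R$.

If $\lambda=0$, then $f$ is Gaussian. Otherwise integrability forces $f(v)$ and $u(-v)$ to be log-gamma with this $\lambda$ and shapes $\beta,\beta'>0$. By (5), $n$ is log-gamma of shape $\beta+\beta'$. □

The next proof excludes the log-gamma case by comparing integrals of powers of the two noise densities. Similar invariants are used in ergodic theory (Tuncel, 1981).

**Lemma 3** *If $q=0$, $p\ge1$, $\nu$ is not singular and (1) holds, then $\nu$ is Gaussian.*

**Proof.** Put $M=(X_1,\dots,X_{p-1})$, which is empty for $p=1$, and

$$U=\phi_pX_0,\qquad Y=U+\epsilon_p=X_p-\sum_{i<p}\phi_iX_{p-i}.$$

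The field $\mathcal F_1$ is generated by $(M,Y)$ and $(\epsilon_t)_{t>p}$, and the latter sequence is independent of $(M,Y,\epsilon_p)$. So (1) implies:

(P) *The conditional law of $\epsilon_p$ given $(M,Y)$ is almost surely a translate of a fixed law $n$.*

Let $A$ be the companion matrix of $\phi$, and let $C=(e_1,Ae_1,\dots,A^{p-1}e_1)$. Both are invertible. The vector $(X_{p-1},\dots,X_0)$ has the law of

$$\sum_{k\ge0}A^{kp}C\eta_k,\qquad \eta_k\text{ iid with law }\nu^{\otimes p}. \tag{7}$$

The singular part of each summand has the same mass, less than one, and this mass is submultiplicative under convolution. So (7) has a density $\pi_0$. Let $\pi$ and $m$ be the densities of $(M,U)$ and $(M,Y)$. The conditional law in (P), given $(M,Y)=(z,y)$, is

$$\pi(z,y-v)\,\nu(dv)\,/\,m(z,y). \tag{8}$$

*Reduction to noise with a density.* Let $D$ be a Lebesgue null set carrying the singular part of $\nu$. The restriction of (8) to $D^c$ is its absolutely continuous part, whose mass is constant by (P). Hence the event $E=\{\epsilon_p\notin D\}$ is independent of $(X_1,\dots,X_p)$. It is also independent of $(X_0,\dots,X_{p-1})$.

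Conditioning on $E$ therefore preserves the laws of both vectors, and it replaces $\nu$ by its normalized absolutely continuous part $\nu_0$. It also preserves (P), with $n$ replaced in the same way. The autoregression with noise $\nu_0$ has a unique invariant law, since $A^k\to0$. So that law is $\pi_0$, and this autoregression satisfies (P).

If $\nu_0$ is Gaussian, then so is $\pi_0$. Dividing characteristic functions in $X_p=\sum_i\phi_iX_{p-i}+\epsilon_p$ then shows that $\nu$ is Gaussian. We may thus assume that $\nu$ has a density $f$. By (8), $n$ then has a density too.

*Smoothness of the stationary law.* There are $c>0$ and $\varrho\in(0,1)$ with $|(A^{kp}C)^\top\xi|\ge c\varrho^k|\xi|$ for all $k$ and $\xi$. Fix $\tau\in(0,1)$. By the Riemann–Lebesgue lemma, at least $\log|\xi|/\log(1/\varrho)-O_\tau(1)$ factors in the characteristic function of (7) have modulus at most $\tau$. Since $\tau$ is arbitrary, this function decays faster than every power. So $\pi_0$ and $\pi$ are smooth and bounded, with bounded derivatives.

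Now (8) is continuous in total variation on $\{m>0\}$, and hence is a translate of $n$ at every point of that set. Choose $z$ with $0<\int\pi(z,x)\,dx<\infty$ and apply Lemma 2 with $u$ proportional to $\pi(z,\cdot)$. Either $f$ is Gaussian, or $f$ and $n$ are log-gamma with different shapes.

*Excluding log-gamma noise.* Raise the identity $\pi(z,y-v)f(v)=m(z,y)n(v-h(z,y))$ to a power $r\ge1$ and integrate over all variables. By stationarity and linear changes of variables,

$$\int m^r=\int\pi_0^r\in(0,\infty),\qquad\int\pi^r=|\phi_p|^{1-r}\int\pi_0^r.$$

Therefore

$$\int n^r=|\phi_p|^{1-r}\int f^r\qquad(r\ge1). \tag{9}$$

The $r$-th power of a log-gamma density of shape $\beta$ has integral $|\lambda|^{r-1}\Gamma(\beta)^{-r}\Gamma(r\beta)r^{-r\beta}$. By Stirling's series, the logarithm of this integral is

$$c_1r-\tfrac12\log r+c_0+\frac1{12\beta r}+O(r^{-3})\qquad(r\to\infty).$$

Comparing the coefficients of $1/r$ in (9) shows that the two shapes are equal, a contradiction. □

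## B. Distant Observations

For complex $H$ we write $\operatorname{cov}(H,Z\mid\mathcal F)=\mathbf E[H(Z-\mathbf E[Z\mid\mathcal F])\mid\mathcal F]$.

**Lemma 4** *Let $\nu$ be non-Gaussian and satisfy (R). Let $\mathcal G$ be a $\sigma$-field, $H$ a complex random variable with $|H|\le1$, and $S$ a random vector in $\mathbb R^q$ with $\mathbf E|S|^3<\infty$. Let $(\epsilon_j)_{j>j_0}$ be iid with law $\nu$ and independent of $(\mathcal G,H,S)$. Let $c_j\in\mathbb R^q$ have the form in (2), with all $0<|a|<1$. Put*

$$Y_j=\epsilon_j+c_j\cdot S,\qquad\mathcal F=\mathcal G\vee\sigma(Y_j:j>j_0).$$

*Suppose that $|\mathbf E[H\mid\mathcal F]|$ is almost surely a constant $\kappa$. If $c_j/r_j\to c$ and $0<r_j\to0$ along an infinite set $\mathcal J$ of indices, then*

$$\gamma:=\operatorname{cov}(H,\,c\cdot S\mid\mathcal F)=0\quad\text{almost surely.}$$

**Proof.** For a finite set $E$ of indices, let $Q_E(dh,ds)$ be the conditional law of $(H,S)$ given $\mathcal G$ and $(Y_i)_{i\notin E}$. Write $Q=Q_\emptyset$ and $Q_j=Q_{\{j\}}$.

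Let $F$ be an integrable function of $(H,S)$. Then $\int F\,dQ_E\to\int F\,dQ$ in $L^1$ as $\min E\to\infty$. This follows from martingale convergence, since the conditioning field lies between $\mathcal G\vee\sigma(Y_i:i<\min E)$ and $\mathcal F$.

Let $j^+$ denote the successor of $j$ in $\mathcal J$. Pass to a subsequence of $\mathcal J$ along which this convergence is almost sure, both for $E=\{j\}$ and for $E=\{j,j^+\}$, for the following functions $F$: the monomials in $s$ of degree at most two, their products with $h$, and $|s|^3$.

Suppose that $\gamma\ne0$ with positive probability. Fix an outcome at which $\gamma\neq0$, these limits hold, and the countably many instances of Bayes' formula used below are valid. The rest of the argument is deterministic, and constants may depend on the outcome. Put $t_j=c_j\cdot s/r_j$ and $t=c\cdot s$.

*Step 1: $\nu$ has a density in $H^1(\mathbb R)$.* We may assume one of the first two alternatives of (R). Write $r=r_j$ and

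$$\chi_j=\int h\,dQ_j,\qquad\gamma_j=\int(h-\chi_j)\,t_j\,dQ_j\longrightarrow\gamma.$$

Let $P_j=\int\nu(\cdot-rt_j)\,dQ_j$, and let $\chi(y)$ be the density of $\int h\,\nu(\cdot-rt_j)\,dQ_j$ with respect to $P_j$. By Bayes' formula and the hypothesis, $|\chi|=\kappa$ holds $P_j$-almost everywhere. Hence

$$\Delta_j:=\int|\chi-\chi_j|^2dP_j=\kappa^2-|\chi_j|^2.$$

Let $x$ be a smooth point with slope $\alpha$, whose defining bound holds on $(x-2\eta,x+2\eta)$. Split $Q_j$ into its parts on $\{|rt_j|<\eta\}$ and on the complement. The second part has mass $O(r^3)$.

On $[x-r,x+r]$, the first part contributes the density $f(x)+O(r)$ to $P_j$. To the measure $(\chi-\chi_j)P_j$ it contributes the density

$$\int_{|rt_j|<\eta}(h-\chi_j)f(y-rt_j)\,dQ_j=-f(x)\,\alpha r\gamma_j+O(r^2).$$

The contributions of the second part have total variation $O(r^3)$. By Markov's inequality, their absolutely continuous parts have densities $O(r^2)$ on a subset of $[x-r,x+r]$ of positive measure. At almost every $y$ in this subset,

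$$|\chi(y)|=\kappa\qquad\text{and}\qquad\chi(y)=\chi_j-\alpha r\gamma_j+O(r^2).$$

Thus $\Delta_j=-2\alpha r\operatorname{Re}(\bar\chi_j\gamma_j)+O(r^2)$. This equation with $\alpha=0$, or with two different values of $\alpha$, gives $\Delta_j=O(r^2)$.

This bound has a global consequence. For real $w\in C_c^\infty(\mathbb R)$, Taylor expansion of $u\mapsto\int w(y+u)\,\nu(dy)$ gives

$$\int w\,(\chi-\chi_j)\,dP_j=r\gamma_j\int w'\,d\nu+O(r^2).$$

Apply the Cauchy–Schwarz inequality, divide by $r^2$ and pass to the limit. We obtain

$$|\gamma|^2\Big(\int w'\,d\nu\Big)^2\le C\int w^2\,d\nu,$$

with $C$ independent of $w$. This is the variational form of finite Fisher information (Huber, 1981). Explicitly, the Riesz theorem gives $\nu'=\varsigma\nu$ as distributions, for some $\varsigma\in L^2(\nu)$. So $\nu$ has a density $f$ of bounded variation, which is therefore bounded, and $f'=\varsigma f\in L^2$.

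*Step 2: $f$ is log-gamma.* Take two copies $(h,s)$ and $(h',s')$, and define

$$\langle F\rangle_E=\iint\big(\operatorname{Re}(h\bar h')-\kappa^2\big)F(s,s')\,dQ_E\,dQ_E,\qquad\langle F\rangle=\langle F\rangle_\emptyset.$$

Then $\langle1\rangle=0$. With $\mu=\int t\,dQ$ we also have $\langle(t-\mu)(t'-\mu)\rangle=|\gamma|^2$. Consequently,

$$\langle t+t'\rangle=0\quad\Longrightarrow\quad\langle tt'\rangle=|\gamma|^2. \tag{10}$$

Insert Bayes' formula into $|\mathbf E[H\mid\mathcal F]|^2=\kappa^2$ and clear the denominator. This gives

$$\Big\langle\prod_{i\in E}f(y_i-c_i\cdot s)\,f(y_i-c_i\cdot s')\Big\rangle_E=0\quad\text{for almost every }y\in\mathbb R^E. \tag{11}$$

For real $w\in C_c^\infty$ let $R_w(u,u')=\int w(y)f(y-u)f(y-u')\,dy$. Since $f\in H^1$, this function is $C^2$ with bounded first and second derivatives. For the pure second derivatives, a change of variables moves one derivative onto the other two factors. At the origin,

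$$R_w(u,u')=A_0-A_1(u+u')+A_2uu'+\tfrac12A_3(u^2+u'^2)+o(u^2+u'^2),$$

where the coefficients are the following linear functionals of $w$:

$$A_0=\int wf^2,\qquad A_1=\int wff',\qquad A_2=\int wf'^2,\qquad A_3=-\int f'(wf)'.$$

Integrating (11) against $\prod_iw(y_i)$ yields, for finite $E\subset\mathcal J$,

$$\Big\langle\prod_{i\in E}R_w(r_it_i,r_it_i')\Big\rangle_E=0. \tag{12}$$

The functionals $A_0$ and $A_1$ are linearly independent, since no density satisfies $(f^2)'=bf^2$ on $\mathbb R$. Choose $w$ with $A_0=0$ and $A_1=-1$. Then, globally,

$$R_w=O(|u|+|u'|),\qquad R_w=u+u'+O(u^2+u'^2).$$

Divide (12) by $r_j$ for $E=\{j\}$, and by $r_jr_{j^+}$ for $E=\{j,j^+\}$. The remainders tend to zero because the third moments are bounded. The main terms are sums of products of convergent moments. We obtain

$$\langle t+t'\rangle=0,\qquad\langle(t+t')^2\rangle=0.$$

By (10), $\langle tt'\rangle=|\gamma|^2$, and so $\langle t^2+t'^2\rangle=-2|\gamma|^2$.

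Now take any $w$ with $A_0=A_1=0$, and divide (12) for $E=\{j\}$ by $r_j^2$. The Taylor remainder is $o(u^2+u'^2)$ at the origin and $O(u^2+u'^2)$ globally, so the third moment bound again removes it. The limit is $|\gamma|^2(A_2-A_3)=0$. It follows that $A_2-A_3=b_0A_0+b_1A_1$ as functionals, for some real $b_0,b_1$.

By approximation, this identity extends to compactly supported $w\in H^1$. On the open set $\{f>0\}$ put $\ell=\log f$. For $w$ supported there, $A_2-A_3=\int\ell'(wf^2)'$. Taking $w=\zeta/f^2$ for test functions $\zeta$ gives

$$-\ell''=b_0+b_1\ell'.$$

Solutions of this equation have finite limits at finite points. Since $f$ is continuous, $\{f>0\}=\mathbb R$. If $b_1=0$, then $f$ is Gaussian, which is excluded. So $b_1\ne0$, and integrability makes $f$ log-gamma.

*Step 3: $f$ is not log-gamma.* Let $f(v)\propto\exp(\beta\lambda v-be^{\lambda v})$. By Bayes' formula, $Q$ is proportional to $\prod_{i\in E}f(Y_i-c_i\cdot s)\,Q_E$. As a function of $u$, the ratio $f(y_i-u)/f(Y_i-u)$ is proportional to $\exp(-\tau_ie^{-\lambda u})$, where $\tau_i=b(e^{\lambda y_i}-e^{\lambda Y_i})$. So (11) and continuity give, for every finite $E$,

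$$\Big\langle\exp\Big(-\sum_{i\in E}\tau_iL_i\Big)\Big\rangle=0\quad\text{for all }\tau_i\ge0,\qquad L_i=e^{-\lambda c_i\cdot s}+e^{-\lambda c_i\cdot s'}.$$

By uniqueness of Laplace transforms, $\langle F\rangle=0$ for every integrable Borel function $F$ of $L=(L_i)_{i>j_0}$.

By Lemma 5, $L$ determines each unordered pair $\{c_i\cdot s,c_i\cdot s'\}$. Passing to the limit along $\mathcal J$, it determines $t+t'$ and $tt'$. These are Borel functions of $L$, because they are continuous in $(s,s')$ and the continuous map $L$ sends closed subsets of $\mathbb R^{2q}$ to $\sigma$-compact sets. Hence $\langle t+t'\rangle=\langle tt'\rangle=0$. By (10), $\gamma=0$, a contradiction. □

## C. An Identity Between Exponentials

We use the following theorem of Borel (1897). If $U_1,\dots,U_k$ are entire functions whose pairwise differences are nonconstant, then $e^{U_1},\dots,e^{U_k}$ are linearly independent over $\mathbb C$.

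**Lemma 5** *For $i=1,\dots,4$ let $u_i(j)=\sum_aP_{i,a}(j)a^j$ be finite sums, with polynomials $P_{i,a}$ and $0<|a|<1$. If*

$$e^{u_1(j)}+e^{u_2(j)}=e^{u_3(j)}+e^{u_4(j)}\qquad\text{for all }j>j_0,$$

*then $\{u_1(j),u_2(j)\}=\{u_3(j),u_4(j)\}$ as unordered pairs, for all $j>j_0$.*

**Proof.** The bases $a$ generate a finitely generated subgroup of $\mathbb C^\times$. For a suitable $k\ge1$, the $k$-th powers in this subgroup form a free abelian group. On that group choose a homomorphism $\operatorname{Log}$ into $\mathbb C$ with $\exp\circ\operatorname{Log}=\mathrm{id}$. Fix a residue $l$ modulo $k$ and define the entire functions

$$U_i(z)=\sum_aP_{i,a}(kz+l)\,a^le^{z\operatorname{Log}a^k},\qquad\Phi=e^{U_1}+e^{U_2}-e^{U_3}-e^{U_4}.$$

Then $U_i(n)=u_i(kn+l)$, and $\Phi(n)=0$ for large integers $n$. Expanding the exponentials gives an absolutely convergent series

$$\Phi(z)=\sum_\mu W_\mu(z)\,e^{z\operatorname{Log}\mu},$$

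where $\mu$ runs over the distinct products of the numbers $a^k$. Only finitely many terms of the expansion have $|\mu|$ above a given positive bound. In particular, each $W_\mu$ is a polynomial.

Suppose that some $W_\mu\ne0$, and let $\rho$ be the largest modulus of such a $\mu$. Choose $K$ with $\max_a|a|^{kK}<\rho$. At $z=n$, the Taylor terms of order at least $K$ contribute $O(\sum_i|U_i(n)|^K)=o(\rho^n)$. The finitely many other terms with $|\mu|<\rho$ are also $o(\rho^n)$. Therefore

$$\sum_{|\mu|=\rho}W_\mu(n)(\mu/\rho)^n\longrightarrow0.$$

After division by the highest power of $n$ present, a nonzero trigonometric sum with distinct frequencies tends to zero. This is impossible, since its mean square is positive. So $\Phi\equiv0$.

Because $U_i(n)\to0$, two of the $U_i$ that differ by a constant are equal. Borel's theorem, applied to the distinct functions among them, gives $\{U_1,U_2\}=\{U_3,U_4\}$. This holds for every residue $l$. □

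## References

Bauer, S., Schölkopf, B., & Peters, J. (2016). The arrow of time in multivariate time series. *Proceedings of the 33rd International Conference on Machine Learning*. arXiv:1603.00784.

Borel, É. (1897). Sur les zéros des fonctions entières. *Acta Mathematica*, *20*, 357–396.

Breidt, F. J., & Davis, R. A. (1992). Time-reversibility, identifiability and independence of innovations for stationary time series. *Journal of Time Series Analysis*, *13*(5).

Brockwell, P. J., & Davis, R. A. (1991). *Time Series: Theory and Methods* (2nd ed.). Springer.

Chan, K.-S., Ho, L.-H., & Tong, H. (2006). A note on time-reversibility of multivariate linear processes. *Biometrika*, *93*, 221–227.

Chen, B., Choi, J., & Escanciano, J. C. (2017). Testing for fundamental vector moving average representations. *Quantitative Economics*, *8*, 149–180.

Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics*, *33*, 986–1001.

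Fries, S., & Zakoïan, J.-M. (2019). Mixed causal-noncausal AR processes and the modelling of explosive bubbles. *Econometric Theory*, *35*, 1234–1270.

Gouriéroux, C., & Zakoïan, J.-M. (2017). Local explosion modelling by non-causal process. *Journal of the Royal Statistical Society B*, *79*, 737–756.

Hallin, M., Lefèvre, C., & Puri, M. L. (1988). On time-reversibility and the uniqueness of moving average representations for non-Gaussian stationary time series. *Biometrika*, *75*, 170–171.

Hoyer, P. O., Janzing, D., Mooij, J., Peters, J., & Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems 21*.

Huber, P. J. (1981). *Robust Statistics*. Wiley.

Peters, J., Janzing, D., Gretton, A., & Schölkopf, B. (2009). Detecting the direction of causal time series. *Proceedings of the 26th International Conference on Machine Learning*.

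Rosenblatt, M. (2000). *Gaussian and Non-Gaussian Linear Time Series and Random Fields*. Springer.

Shimizu, S., Hoyer, P. O., Hyvärinen, A., & Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, *7*, 2003–2030.

Tuncel, S. (1981). Conditional pressure and coding. *Israel Journal of Mathematics*, *39*, 101–112.

Weiss, G. (1975). Time-reversibility of linear stochastic processes. *Journal of Applied Probability*, *12*, 831–836.

Zhang, K., & Hyvärinen, A. (2009). On the identifiability of the post-nonlinear causal model. *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence*. arXiv:1205.2599.
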